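\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Generalized Central Limit Theorem Can Be Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized central limit theorem, conjectured by Jiang, Lee and Vempala and recently proved, places the inner product of two independent isotropic log-concave vectors in $\R^n$ within Wasserstein distance $O(1)$ of $\N(0,n)$. We show that the error can vanish. In every sufficiently large dimension there is an even isotropic log-concave density for which the inner product of two independent samples is exactly Gaussian. No pair of isotropic log-concave densities achieves this when $n\le5$. Exactness also forces roughness: the Sobolev exponents of the two densities along spheres about the origin add up to at most $n/2$, and our examples attain this bound. When one density is rotation invariant and the other is even, the least possible error is $n^{-n/2}e^{O(n)}$.
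\end{abstract}

\section{Introduction}

Log-concavity can replace independence in the central limit theorem. Klartag \cite{Kla07} proved that an isotropic log-concave density in high dimension has nearly Gaussian marginals in most directions. Here a density is \emph{log-concave} if its logarithm is concave, and \emph{isotropic} if it has mean zero and covariance $I$. Jiang, Lee and Vempala \cite{JLV} proposed drawing the direction from a second such density. They conjectured a dimension-free error bound, and showed that polynomial progress on it is equivalent to polynomial progress on the KLS conjecture. Both conjectures now have proofs. For KLS see \cite{BKL} and the references there. The generalized CLT was deduced by Liu from inequalities of Letwin \cite{Let}.

\begin{thm}[Generalized CLT \cite{Liu}]\label{thm:gclt}
Let $x\sim p$ and $y\sim q$ be independent, where $p,q$ are isotropic log-concave densities in $\R^n$, and let $G\sim\N(0,n)$. Then $W_2(\langle x,y\rangle,G)^2\le20$.
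\end{thm}

The distance $W_2$ is the least $L^2$ distance over all couplings. For the worst pair $p,q$, only the constant in Theorem~\ref{thm:gclt} can be improved. Indeed, independent centered exponential coordinates give $\E\langle x,y\rangle^3=4n$, which is the maximum \cite{CK}, and this forces $W_2=\Omega(1)$. The worst-case rate for uniformly random directions is also known \cite{Hu,Kla26}.

We ask how small the error can be for the best pair. Familiar examples suggest a polynomial barrier. If $x$ and $y$ have independent symmetric coordinates, then each coordinate has fourth moment at least $9/5$. Hence $\E\langle x,y\rangle^4-3n^2\ge6n/25$, and $W_2=\Omega(n^{-1/2})$. There is also a reason to expect that the error is never zero. Both densities are positive at the origin, where $\langle x,y\rangle$ has a nondegenerate critical point. Such a point normally leaves a singularity in the density of the inner product.

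Our main result is that this singularity can be cancelled, together with the rest of the error.

\begin{thm}[Exact generalized CLT]\label{thm:exact}
There is an $n_0$ such that for every $n\ge n_0$ there is an even isotropic log-concave density $p$ in $\R^n$ for which independent $x,y\sim p$ satisfy
\[
\langle x,y\rangle\sim\N(0,n).
\]
The density $p$ is everywhere within a factor $1+O(n^{-1/2})$ of a rotation invariant density.
\end{thm}

The cancellation comes from small oscillations of $p$ along spheres. The next definition measures how rough they are. For a function $f$ on $S^{n-1}$ whose component in the spherical harmonics of degree $k$ is $f_k$, let $\norm f_{H^\alpha}^2=\sum_k(1+k)^{2\alpha}\norm{f_k}_2^2$.

\begin{defn}[Angular regularity]
For a log-concave density $p$, let $\reg(p)\in[0,\infty]$ be the supremum of all $\alpha\ge0$ such that
\[
\operatorname*{ess\,sup}_{r>0}\ \norm{u\mapsto p(ru)}_{H^\alpha}<\infty.
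\]
\end{defn}

\begin{thm}[Sharp regularity threshold]\label{thm:rigid}
Let $p,q$ be isotropic log-concave densities in $\R^n$ such that independent $x\sim p$ and $y\sim q$ satisfy $\langle x,y\rangle\sim\N(0,n)$. Then
\[
n\ge6\qquad\text{and}\qquad\reg(p)+\reg(q)\le n/2.
\]
Conversely, for $n\ge n_0$ and any $\alpha,\beta\ge3$ with $\alpha+\beta=n/2$, there is such a pair with $\reg(p)=\alpha$ and $\reg(q)=\beta$. The density constructed for Theorem~\ref{thm:exact} has $\reg(p)=n/4$.
\end{thm}

In particular, the error is positive if both densities have bounded derivatives up to some order greater than $n/4$. It is also positive if one of them is rotation invariant, which is the case of a uniformly random direction. If in addition the other density is even, we determine the best error up to an exponential factor.

\begin{thm}[Uniform directions]\label{thm:radial}
For $n\ge2$, let $\delta_n$ be the infimum of $W_2(\langle x,y\rangle,G)$ over isotropic log-concave densities $p,q$ in $\R^n$ with $p$ rotation invariant and $q$ even. There are universal constants $c,C>0$ such that
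\[
(c/n)^{n/2}\le\delta_n\le(C/n)^{n/2}.
\]
\end{thm}

\begin{remark}
We have not computed $n_0$, and the least dimension that admits an exact pair remains open. The two densities in an exact pair cannot both be uniform on convex bodies, since the inner product would then be bounded.
\end{remark}

Without log-concavity, exact factorizations of the Gaussian are known. The logarithm of a gamma variable is infinitely divisible, and a Gaussian variable is a product of i.i.d.\ factors; see Pinelis \cite{Pin}. The same idea gives rotation invariant solutions in $\R^n$, but Theorem~\ref{thm:rigid} shows that none of them is log-concave. We know of no earlier log-concave example.

The proofs use the moments $\E|\langle x,y\rangle|^s$ as analytic functions of $s$, in the spirit of the Fourier-analytic theory of sections of convex bodies \cite{Kol}. They do not use the KLS theorem. In Section~\ref{sec:mellin} we expand these moments in spherical harmonics. After normalization, the term of degree zero has a double pole at $s=-n$, where the Gaussian allows only a simple one. Each of the other terms has at most a simple pole there, so a cancellation needs infinitely many of them, with slow decay. Section~\ref{sec:construct} produces this cancellation by a telescoping sum of squares. Section~\ref{sec:rigid} shows that too much regularity prevents it, and Section~\ref{sec:radial} proves Theorem~\ref{thm:radial}.

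\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and definitions}

We assume $n\ge2$ unless stated otherwise, and put $\nu=n/2$. The uniform probability measure on $S^{n-1}$ is $\sigma$, and $\norm\cdot_2$ is the norm of $L^2(\sigma)$. We write $[f,g]=\int fg\,d\sigma$, without complex conjugation, and $f^\perp=f-\int f\,d\sigma$. The Mellin transform of a function on $(0,\infty)$ is $\widehat F(z)=\int_0^\infty F(t)t^{z-1}dt$. The positive constants $c,C$ may change from line to line. They are universal unless a subscript or the text indicates otherwise.

\subsection{Log-concave functions}

An isotropic log-concave density $p$ is positive and Lipschitz near the origin, because the origin is interior to its support. It also satisfies $p(x)\le C_pe^{-c_p|x|}$. Marginals of log-concave functions are log-concave by Pr\'ekopa's theorem. These facts, and the next theorem without a symmetry assumption, can be found in \cite{BGVV}.

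\begin{thm}[Ball \cite{Ball}]\label{thm:ball}
If $f$ is integrable and log-concave on $\R^n$ and positive near the origin, then $u\mapsto\big(\int_0^\infty f(ru)r^{n-1}dr\big)^{1/n}$ is the radial function of a convex body.
\end{thm}

\subsection{Spherical harmonics}

The Funk--Hecke formula gives the eigenvalues of the cosine transforms; see \cite{Rub,Kol}.

\begin{thm}\label{thm:funk}
Let $s\ge0$. The operator on $L^2(\sigma)$ with kernel $|\langle u,v\rangle|^s$ vanishes on spherical harmonics of odd degree. It multiplies those of degree $2j$ by
\[
\frac{\Gamma(n/2)\,\Gamma((s+1)/2)}{\sqrt\pi\,\Gamma((n+s)/2)}\ \prod_{l=0}^{j-1}\frac{s-2l}{s+n+2l}.
\]
\end{thm}

H\"older's inequality gives the interpolation bound
\begin{equation}\label{eq:interp}
\norm f_{H^\alpha}\le\norm f_2^{1-\alpha/\alpha'}\norm f_{H^{\alpha'}}^{\alpha/\alpha'}\qquad(0\le\alpha<\alpha').
\end{equation}
Together with the exponential decay of $p$, it shows that $\reg(p)\ge k$ whenever $p$ has bounded derivatives up to order $k$.

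The next two lemmas are standard; the first is the usual bound for random harmonics (cf.\ \cite{Van}), with the dependence on $n$ made explicit. We prove both in Appendix~\ref{app}.

\begin{lem}\label{lem:harm}
For each $k\ge2$ there is a real spherical harmonic $Y$ of degree $k$ with $\norm Y_2=1$ and $\norm Y_\infty\le C\sqrt{n\log k}$. Moreover, for every real spherical harmonic $Y$ of degree $k$, the function $\widetilde Y(x)=Y(x/|x|)$ satisfies
\[
|x|\,|\nabla\widetilde Y(x)|+|x|^2\,\norm{\nabla^2\widetilde Y(x)}_\op\le Ck^2\norm Y_\infty.
\]
\end{lem}

\begin{lem}\label{lem:convex}
Let $\rho$ be the radial function of a convex body in $\R^n$, with $0<a\le\rho\le b$. Then $\norm{\rho^n}_{H^\alpha}\le C_{n,a,b,\alpha}$ for every $\alpha<3/2$.
\end{lem}

\subsection{Bernstein functions}

A \emph{Bernstein function} is a function on $(0,\infty)$ of the form
\[
w\mapsto a+bw+\int_{(0,1)}(1-\lambda^w)\,d\Pi(\lambda),
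\]
where $a,b\ge0$ and $\Pi$ is a positive measure with $\int(1-\lambda)\,d\Pi<\infty$. This class is closed under composition \cite[Chapter 3]{SSV}. In particular, it is closed under taking square roots.

\section{The Mellin Transform of an Inner Product}\label{sec:mellin}

Let $p$ be a log-concave density. For $\re z>0$ and $u\in S^{n-1}$, set
\[
P(z,u)=\int_0^\infty p(\sqrt t\,u)\,t^{z-1}dt,
\]
and let $P_j(z)$ be the component of $P(z,\cdot)$ of degree $2j$. Define $Q$ and $Q_j$ from $q$ in the same way. Put
\begin{equation}\label{eq:M}
m_j(z)=\prod_{l=0}^{j-1}\frac{z-\nu-l}{z+l},\qquad
\M(z)=\sum_{j\ge0}m_j(z)\,[P_j(z),Q_j(z)].
\end{equation}
On the half-plane $\re z>\nu/2$ we have $|m_j|\le1$. There the series converges absolutely and has locally bounded partial sums, so $\M$ is analytic.

\begin{lem}\label{lem:criterion}
Let $x\sim p$ and $y\sim q$ be independent. If $\langle x,y\rangle$ is a centered Gaussian, then there are $a,b>0$ with
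\begin{equation}\label{eq:criterion}
\M(z)=a\,b^z\,\Gamma(z)\qquad\text{for all real }z\ge\nu.
\end{equation}
The converse holds when $p$ is even.
\end{lem}

\begin{proof}
Let $s\ge0$ and $z=\nu+s/2$. Polar coordinates and Theorem~\ref{thm:funk} give
\[
\E|\langle x,y\rangle|^s
=c_n\iint|\langle u,v\rangle|^sP(z,u)Q(z,v)\,d\sigma(u)\,d\sigma(v)
=c_n'\,\frac{\Gamma((s+1)/2)}{\Gamma(z)}\,\M(z).
\]
The corresponding moment of $\N(0,b/2)$ is $b^{s/2}\Gamma((s+1)/2)/\sqrt\pi$. This proves the first claim. For the converse, the case $s=0$ fixes $a$, and then all even moments agree with those of $\N(0,b/2)$. The odd moments vanish by symmetry, and a Gaussian is determined by its moments.
\end{proof}

\section{From a Sum of Squares to an Exact CLT}\label{sec:construct}

In this section we prove Theorem~\ref{thm:exact}. We start from a rotation invariant log-concave function that satisfies \eqref{eq:criterion} up to the rational factor $1-K(z)$, where
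\[
K(z)=\frac{4z+6}{(z+2)(z+3)},\qquad 1-K(z)=\frac{z(z+1)}{(z+2)(z+3)}.
\]
We then supply this factor by a perturbation that preserves log-concavity.

\subsection{The radial profile}

The following profile does not depend on the dimension.

\begin{lem}\label{lem:profile}
There is a positive function $F\in C^2[0,\infty)$ such that $V=-\log F$ satisfies
\begin{equation}\label{eq:V}
c(1+t)\le V'(t)\le C(1+t),\qquad0\le V''(t)\le C,
\end{equation}
and such that, for some $a>0$ and all $z>0$,
\begin{equation}\label{eq:Fhat}
\widehat F(z)^2\,(1-K(z))=a\,2^{-z}\,\Gamma(z).
\end{equation}
\end{lem}

\begin{proof}
The beta integral gives
\[
T(w):=\frac{\Gamma(w+1/2)}{\Gamma(w)}=\frac1{2\sqrt\pi}\int_0^1(1-\lambda^w)\lambda^{-1/2}(1-\lambda)^{-3/2}d\lambda.
\]
Thus $T$ and $\sqrt T$ are Bernstein functions. Since $\sqrt T$ vanishes at $0$ and is $o(w)$ at infinity, we can write $\sqrt{T(w)}=\int(1-\lambda^w)\,d\Pi(\lambda)$. For $v>0$ define
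\[
h(v)=\int\big(1-e^{-v(1-\lambda)/\lambda}\big)\,d\Pi(\lambda).
\]
This function is positive, smooth and $O(1+v)$. The inequalities $\xi\le e^\xi-1$ and $\xi^2\le2(e^\xi-1)$ for $\xi\ge0$ give
\begin{equation}\label{eq:h}
0\le vh'(v)\le h(v),\qquad-2h(v)\le v^2h''(v)\le0.
\end{equation}
Since $e^{-v}h(v)=\int(e^{-v}-e^{-v/\lambda})\,d\Pi$, we also have
\begin{equation}\label{eq:hM}
\int_0^\infty e^{-v}h(v)v^{w-1}dv=\Gamma(w)\sqrt{T(w)}=\sqrt{\Gamma(w)\Gamma(w+1/2)}.
\end{equation}
Set
\[
g(t)=t^2h(t^2)e^{-t^2},\qquad F(t)=\int_0^\infty\tau\,g(t+\tau)\,d\tau,
\]
so that $F''=g$. By \eqref{eq:hM} with $w=(z+4)/2$,
\[
\widehat F(z)=\frac1{z(z+1)}\int_0^\infty g(t)t^{z+1}dt=\frac{\sqrt{\Gamma(w)\Gamma(w+1/2)}}{2z(z+1)}.
\]
The duplication formula turns the square of this into $a2^{-z}\Gamma(z+4)/(z^2(z+1)^2)$, which is \eqref{eq:Fhat}.

It remains to prove \eqref{eq:V}. From \eqref{eq:h} we get
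\[
(\log g)'\le\frac4t-2t,\qquad-2-\frac{14}{t^2}\le(\log g)''\le-2.
\]
So $g$ is log-concave, and $V''\ge0$ by Pr\'ekopa's theorem. Hence $V'\ge V'(0)=\int_0^\infty g/F(0)>0$. For $t\ge2$ we have $-g'(t+\tau)\ge tg(t+\tau)$, so $V'(t)\ge t$. For $t\ge1$, each function $t\mapsto e^{8t^2}g(t+\tau)$ is log-convex. Mixtures of log-convex functions are log-convex, so $V''\le16$ on $[1,\infty)$. On $[0,1]$ the function $V''$ is continuous. The upper bound on $V'$ follows by integration.
\end{proof}

\subsection{Perturbations that preserve log-concavity}

Our perturbations are signed mixtures of dilations of $F$.

\begin{defn}
Let $\A$ be the set of functions
\[
A(z)=\int_{(0,1]}\lambda^z\,d\mu(\lambda),\qquad\re z\ge-1,
\]
where $\mu$ is a real signed measure with $\norm A:=\int\lambda^{-1}d|\mu|<\infty$. For such an $A$, let
\[
F_A(t)=\int F(t/\lambda)\,d\mu(\lambda).
\]
\end{defn}

The set $\A$ is a real Banach algebra with unit, and $\widehat{F_A}=\widehat F\cdot A$ on $\re z>0$. Let $\Omega=\{z:\re z>-5/4\}$.

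\begin{lem}\label{lem:algebra}
The following hold.
\begin{enumerate}
\item If $B\in\A$ and $\norm B\le1$, then $1-B$ has a square root in $\A$ with $\norm{\sqrt{1-B}-1}\le\norm B$.
\item If $A$ is analytic on $\Omega$, real on the real axis, and $|A(z)|\le\eta|z+2|^{-3/4}$ on $\Omega$, then $A\in\A$ and $\norm A\le C\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), use the binomial series, whose nonconstant coefficients have absolute sum $1$. For (2), the function $A$ has norm at most $C\eta$ in the Hardy space of $\Omega$. By the Paley--Wiener theorem, $A(z)=\int_0^\infty e^{-(z+5/4)\tau}f(\tau)\,d\tau$ for a real $f$ with $\norm f_{L^2(0,\infty)}\le C\eta$. Then $\norm A=\int_0^\infty e^{-\tau/4}|f(\tau)|\,d\tau\le C\eta$.
\end{proof}

\begin{lem}\label{lem:perturb}
There is a universal $\eta_0\in(0,1/2)$ with the following property. Let $A_0,A_1,\ldots\in\A$, with $A_j(0)=0$ for $j\ge1$, and let $Y_j$ be real spherical harmonics of degree $2j$. Suppose that
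\[
\eta:=\norm{A_0-1}+\sum_{j\ge1}j^2\norm{A_j}\norm{Y_j}_\infty\le\eta_0.
\]
Then
\begin{equation}\label{eq:p}
p(x)=F_{A_0}(|x|^2)+\sum_{j\ge1}F_{A_j}(|x|^2)\,Y_j(x/|x|)
\end{equation}
extends continuously to the origin and is positive, even, integrable and log-concave.
\end{lem}

\begin{proof}
We first treat a single dilation. Write $\Theta=t\frac d{dt}$. For $0<\lambda\le1$, let $D(t)=V(t/\lambda)-V(t)\ge0$ and $R_\lambda(t)=F(t/\lambda)/F(t)=e^{-D(t)}$. By \eqref{eq:V}, $D$ is comparable to $\int_t^{t/\lambda}(1+\tau)\,d\tau$. In particular, $\min(1,D)\le Ct/\lambda$. Also by \eqref{eq:V},
\[
0\le\Theta D=\int_t^{t/\lambda}\big(V'(\tau)+\tau V''(\tau)\big)d\tau\le CD,\qquad
|\Theta^2D|\le C\Big(\frac t\lambda+\frac{t^2}{\lambda^2}\Big)\le C(D+t+t^2).
\]
We have $\Theta R_\lambda=-(\Theta D)e^{-D}$ and $\Theta^2R_\lambda=((\Theta D)^2-\Theta^2D)e^{-D}$. Therefore
\[
|R_\lambda-1|+|\Theta R_\lambda|+|\Theta^2R_\lambda|\le C\big(\min(1,D)+t+t^2\big)\le C\lambda^{-1}t(1+t).
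\]
Integrating in $\lambda$, we find that $r_A=F_A/F$ satisfies
\begin{equation}\label{eq:rA}
|r_A|\le\norm A,\qquad|r_A-A(0)|+|\Theta r_A|+|\Theta^2r_A|\le C\norm A\,t(1+t).
\end{equation}

Now put $t=|x|^2$ and write $p=F(t)(1+f)$, where $f=r_{A_0-1}(t)+\sum_{j\ge1}r_{A_j}(t)\widetilde Y_j$. By \eqref{eq:rA}, $|f|\le\eta$ and $f$ has a limit at the origin. For $j\ge1$ and $x\ne0$, Lemma~\ref{lem:harm} and the condition $A_j(0)=0$ give
\[
\norm{\nabla^2(r_{A_j}(t)\widetilde Y_j)}_\op
\le\frac{Cj^2\norm{Y_j}_\infty}t\big(|r_{A_j}|+|\Theta r_{A_j}|+|\Theta^2r_{A_j}|\big)
\le Cj^2\norm{Y_j}_\infty\norm{A_j}(1+t).
\]
The Hessian of the radial term involves only $\Theta r_{A_0-1}$ and $\Theta^2r_{A_0-1}$, so its norm is at most $C\norm{A_0-1}(1+t)$. Thus the series for $f$ converges locally in $C^2$ away from the origin, and $\norm{\nabla^2f}_\op\le C\eta(1+t)$. Consequently, for $x\ne0$,
\[
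\nabla^2(-\log p)=2V'(t)I+4V''(t)xx^T-\frac{\nabla^2f}{1+f}+\frac{\nabla f\,\nabla f^T}{(1+f)^2}\succeq(c-C\eta)(1+t)I.
\]
If $\eta_0$ is small, then $-\log p$ is convex on every line that misses the origin. By continuity it is convex on $\R^n$. Finally, $p\le2F(|x|^2)$ is integrable.
\end{proof}

\subsection{A telescoping sum of squares}

If $\norm{Y_j}_2=1$ and $q=p$ is given by \eqref{eq:p}, then $\M=\widehat F^2\sum_jm_jA_j^2$. So we need to solve $\sum_jm_jA_j^2=1-K$. Note that $m_jA_j^2$ vanishes at $z=0$ for every $j\ge1$, and so does $1-K$, while $A_0$ has to stay close to $1$. No finite sum can work. The next lemma gives an infinite sum for which the identity holds at every $z>0$ and fails at $z=0$. It is the main step of the construction.

\begin{lem}\label{lem:squares}
Let $\mathcal J=\{3,5,7,\ldots\}$. For all sufficiently large $n$ there are $A_0\in\A$ and $A_j\in\A$, $j\in\mathcal J$, with the following properties.
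\begin{enumerate}
\item $A_0(z)^2+\sum_{j\in\mathcal J}m_j(z)A_j(z)^2=1-K(z)$ for all real $z>0$.
\item $\norm{A_0-1}\le\eta_0/4$.
\item $A_j(0)=0$, and $\norm{A_j}^2\le C_L\,\nu^{-2}j^{-L-1}$ for every real $L\in[0,\nu]$ and $j\in\mathcal J$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume $\nu\ge7$. We use Blaschke products with the same zeros as $m_j$, as in classical rational interpolation series \cite{Wal}. Let
\[
b_l(z)=\frac{z-\nu-l}{z+\nu+l},\qquad\Phi_j=\prod_{l=0}^{j-1}b_l,\qquad\pi_j(z)=\prod_{l=0}^{j-1}\frac{z+l}{z+\nu+l},
\]
so that $\Phi_j=m_j\pi_j$. Let $\chi(z)=\exp(-\epsilon\sqrt{z+2})$, where $\epsilon>0$ is a small universal constant chosen below. On $\Omega$ this function decays faster than any power of $|z+2|$. We will find $A_0,A_j\in\A$ with
\begin{equation}\label{eq:Adef}
A_0^2=1-K-K\chi\,\Phi_3,\qquad A_j^2=K\chi\,\pi_j\,(1-b_jb_{j+1}).
\end{equation}
These equations imply (1). Indeed, $m_jA_j^2=K\chi(\Phi_j-\Phi_{j+2})$, so the sum telescopes. For real $z>0$ we have $\Phi_j(z)\to0$, since $|b_l(z)|=1-2z/(z+\nu+l)$ for large $l$. The sum over $\mathcal J$ is therefore $K\chi\Phi_3$.

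\medskip\noindent\emph{The radial term.} The first equation in \eqref{eq:Adef} reads $A_0^2=1-B$, where
\[
B=K(1-\chi)+K\chi(1+\Phi_3).
\]
On $\Omega$ we have $|K|\le C|z+2|^{-1}$ and
\[
|1-\chi|\le\min\big(2,\epsilon|z+2|^{1/2}\big)\le\sqrt{2\epsilon}\,|z+2|^{1/4}.
\]
We also have $|b_l|\le C$ and $|1+b_l|=|2z/(z+\nu+l)|\le C|z|/\nu$, so $|1+\Phi_3|\le C|z|/\nu$. Lemma~\ref{lem:algebra}(2) now gives $\norm B\le C\sqrt\epsilon+C_\epsilon/\nu$. Fix $\epsilon$ so that the first term is at most $\eta_0/8$. For large $n$ we get $\norm B\le\eta_0/4$, and Lemma~\ref{lem:algebra}(1) provides $A_0$ satisfying (2).

\medskip\noindent\emph{The other terms.} We grouped the Blaschke factors in pairs because
\[
1-b_jb_{j+1}=\frac{2(2\nu+2j+1)\,z}{(z+\nu+j)(z+\nu+j+1)}
\]
vanishes at $0$ and is positive for $z>0$. The second equation in \eqref{eq:Adef} thus reads $A_j^2=\frac{z+1}{z+2}\,z^2B_j$, where
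\[
B_j(z)=\frac{(z+2)K(z)\chi(z)}{(z+\nu)(z+\nu+1)}\cdot\frac{2(2\nu+2j+1)}{(z+\nu+j)(z+\nu+j+1)}\cdot\prod_{l=2}^{j-1}\frac{z+l}{z+\nu+l}.
\]
The function $B_j$ is analytic and has no zeros in $\Omega$, and it is positive at real points of $\Omega$. So it has an analytic square root that is positive at those points.

Let $z\in\Omega$ and $0\le L\le\nu$. For $l\ge2$ we have $\re(z+l)>3/4$, and hence $|z+l+\nu|\ge|z+l+L|$. It follows that
\[
\prod_{l=2}^{j-1}\Big|\frac{z+l}{z+\nu+l}\Big|
\le\Big|\frac{\Gamma(z+2+L)}{\Gamma(z+2)}\cdot\frac{\Gamma(z+j)}{\Gamma(z+j+L)}\Big|
\le C_L\,|z+2|^Lj^{-L}.
\]
Here we used that $|\Gamma(w+L)/\Gamma(w)|$ is comparable to $|w|^L$ on $\re w\ge3/4$, by Stirling's formula. The first two factors of $B_j$ are at most $C|\chi|\nu^{-2}$ and $C/j$ in absolute value. The decay of $\chi$ then gives
\[
|z^2B_j(z)|\le C_L\,\nu^{-2}j^{-L-1}|z+2|^{-3/2}.
\]
By Lemma~\ref{lem:algebra}(2), $z\sqrt{B_j}\in\A$ and $\norm{z\sqrt{B_j}}^2\le C_L\nu^{-2}j^{-L-1}$.

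Finally, $1/(z+2)=\int_0^1\lambda^z\lambda\,d\lambda$ has norm $1$. By Lemma~\ref{lem:algebra}(1), the function $\frac{z+1}{z+2}$ has a square root in $\A$ of norm at most $2$. Its product with $z\sqrt{B_j}$ is the required $A_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:proof}

Take $A_0$ and $A_j$ from Lemma~\ref{lem:squares}, and set $A_j=0$ for all other $j\ge1$. By Lemma~\ref{lem:harm}, choose $Y_j$ of degree $2j$ with $\norm{Y_j}_2=1$ and $\norm{Y_j}_\infty\le C\sqrt{n\log(2j)}$. Lemma~\ref{lem:squares}(3) with $L=7$ gives
\begin{equation}\label{eq:small}
\sum_{j\in\mathcal J}j^2\norm{A_j}\norm{Y_j}_\infty\le\frac C{\sqrt n}\sum_{j\ge3}\frac{\sqrt{\log(2j)}}{j^2}\le\frac C{\sqrt n}.
\end{equation}
Choose $n_0$ so that, for $n\ge n_0$, Lemma~\ref{lem:squares} applies and this sum is at most $\eta_0/4$. By Lemma~\ref{lem:perturb}, the function $p$ in \eqref{eq:p} is even, integrable and log-concave. By \eqref{eq:rA} and \eqref{eq:small}, it is within a factor $1+O(n^{-1/2})$ of its spherical average $F_{A_0}(|x|^2)$.

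We have $P(z,\cdot)=\widehat F(z)\big(A_0(z)+\sum_{j\in\mathcal J}A_j(z)Y_j\big)$. So for $q=p$ and real $z\ge\nu$, Lemma~\ref{lem:squares}(1) and \eqref{eq:Fhat} give
\[
\M(z)=\widehat F(z)^2\Big(A_0(z)^2+\sum_{j\in\mathcal J}m_j(z)A_j(z)^2\Big)=a\,2^{-z}\,\Gamma(z).
\]
The function $p$ contains no harmonics of degree $1$ or $2$. Hence multiplication by a constant and a dilation make it an isotropic density. These operations preserve the form \eqref{eq:criterion}. By Lemma~\ref{lem:criterion}, $\langle x,y\rangle$ is a centered Gaussian, and its variance is $n$ by isotropy. \qed

\section{From an Exact CLT to Roughness}\label{sec:rigid}

We now prove Theorem~\ref{thm:rigid}. In this section $p$ and $q$ are isotropic and log-concave, and constants may depend on $n,p,q$ and the Sobolev exponents. Let
\[
\mathcal R=\{z:\ 0<\re z<3\nu/4,\ |\operatorname{Im}z|<1\}.
\]
Call $\alpha\ge0$ \emph{admissible} for $p$ if $\sup_{z\in\mathcal R}\norm{P(z,\cdot)^\perp}_{H^\alpha}<\infty$.

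\begin{lem}\label{lem:pole}
If $\alpha$ is admissible for $p$, $\beta$ is admissible for $q$, and $\alpha+\beta>\nu$, then $\langle x,y\rangle$ is not Gaussian.
\end{lem}

\begin{proof}
Uniformly for $z\in\mathcal R$ and $l\ge1$,
\[
\Big|\frac{z-\nu-l}{z+l}\Big|=1+\frac{\nu-2\re z}l+O(l^{-2}).
\]
Hence $|z\,m_j(z)|\le Cj^\nu$ on $\mathcal R$ for $j\ge1$. By Cauchy--Schwarz, for every $J\ge1$,
\[
\sum_{j\ge J}\big|z\,m_j(z)[P_j(z),Q_j(z)]\big|\le CJ^{\nu-\alpha-\beta}.
\]
So the series \eqref{eq:M} continues $\M$ analytically to $\mathcal R$, and there $\M(z)=P_0(z)Q_0(z)+O(1/|z|)$. As $z\downarrow0$ we have $zP_0(z)\to p(0)$ and $zQ_0(z)\to q(0)$. Therefore $z^2\M(z)\to p(0)q(0)>0$.

If $\langle x,y\rangle$ were Gaussian, then \eqref{eq:criterion} would extend to $\mathcal R$ by the identity theorem. This would give $z^2\M(z)\to0$.
\end{proof}

There are two sources of admissible exponents. One is the assumed regularity, and the other is convexity itself.

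\begin{lem}\label{lem:admissible}
Every $\alpha$ with $0\le\alpha<\max\{\reg(p),3/2\}$ is admissible for $p$.
\end{lem}

\begin{proof}
Since $p$ is bounded and Lipschitz near the origin, $|p(x)-p(0)|\le C|x|$ on $\R^n$.

Suppose first that $\alpha<\reg(p)$. We have $\norm{p(r\,\cdot)^\perp}_2\le C\min(r,e^{-cr})$. By \eqref{eq:interp}, there is a $\kappa>0$ with $\norm{p(r\,\cdot)^\perp}_{H^\alpha}\le C\min(r,e^{-cr})^\kappa$ for almost every $r$. Thus, on $\mathcal R$,
\[
\norm{P(z,\cdot)^\perp}_{H^\alpha}\le2\int_0^\infty\norm{p(r\,\cdot)^\perp}_{H^\alpha}\,r^{2\re z-1}dr\le C.
\]

Now suppose that $\alpha<3/2$. For $\lambda>0$, let
\[
L_\lambda(u)=\int_0^\infty p(ru)e^{-\lambda r}r^{n-1}dr.
\]
The function $(1+\lambda)^nL_\lambda$ lies between two positive constants, uniformly in $\lambda$. By Theorem~\ref{thm:ball} applied to $p(x)e^{-\lambda|x|}$, it is the $n$-th power of the radial function of a convex body. Lemma~\ref{lem:convex} bounds it uniformly in $H^{\alpha'}$ for each $\alpha'<3/2$. The bound on $|p(x)-p(0)|$ gives $\norm{L_\lambda^\perp}_2\le C(1+\lambda)^{-n-1}$. By \eqref{eq:interp}, we get $\norm{L_\lambda^\perp}_{H^\alpha}\le C(1+\lambda)^{-n-\kappa}$ for some $\kappa>0$. Finally, Fubini's theorem gives
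\[
P(z,\cdot)^\perp=\frac2{\Gamma(n-2z)}\int_0^\infty L_\lambda^\perp\,\lambda^{n-2z-1}d\lambda\qquad(z\in\mathcal R).
\]
Since $n/4<n-2\re z<n$, the right side is bounded in $H^\alpha$ uniformly on $\mathcal R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
For $n=1$, the density of $xy$ at $s$ is $\int p(r)q(s/r)\,dr/|r|$. It tends to infinity as $s\to0$, so $xy$ is not Gaussian. For $n\ge2$, Lemmas~\ref{lem:pole} and~\ref{lem:admissible} show that a Gaussian inner product requires
\[
\max\{\reg(p),3/2\}+\max\{\reg(q),3/2\}\le n/2.
\]
This proves both necessary conditions.

For the converse, return to Section~\ref{sec:proof}. Lemma~\ref{lem:squares}(3) with $L=\nu$ gives $\norm{A_j}\le Cj^{-n/4-1/2}$. Given $\alpha,\beta\ge3$ with $\alpha+\beta=n/2$, let $w_j=1$ for $j<J$ and $w_j=j^{n/4-\alpha}$ for $j\ge J$. Define $p$ by \eqref{eq:p} with $w_jA_j$ in place of $A_j$, and define $q$ with $w_j^{-1}A_j$. This leaves $\M$ unchanged. For $j\ge J$,
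\[
w_j\norm{A_j}\le Cj^{-\alpha-1/2},\qquad w_j^{-1}\norm{A_j}\le Cj^{-\beta-1/2},
\]
with $C$ independent of $J$. Since $\alpha,\beta\ge3$, the terms $j\ge J$ contribute at most $\eta_0/4$ to the quantity $\eta$ of Lemma~\ref{lem:perturb} once $J$ is large. So $p$ and $q$ are log-concave. After normalization they are isotropic, and $\langle x,y\rangle\sim\N(0,n)$ as before.

Since $|F_A|\le F(0)\norm A$, every $\alpha'<\alpha$ satisfies
\[
\sup_r\norm{p(r\,\cdot)}_{H^{\alpha'}}^2\le C\sum_{j\ge1}j^{2\alpha'-2\alpha-1}<\infty.
\]
Thus $\reg(p)\ge\alpha$, and likewise $\reg(q)\ge\beta$. The first part of the theorem forces equality in both. The choice $\alpha=\beta=n/4$ gives the density of Theorem~\ref{thm:exact}.
\end{proof}

\section{Uniformly Random Directions}\label{sec:radial}

When $p$ is rotation invariant and $q$ is even, the obstruction at the origin can be expressed as a convexity property. This makes it quantitative.

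\begin{proof}[Proof of Theorem~\ref{thm:radial}]
\emph{Lower bound.} Let $W=W_2(\langle x,y\rangle,G)$, and let $\phi$ be the characteristic function of $\langle x,y\rangle/\sqrt n$. Then $|\phi(t)-e^{-t^2/2}|\le|t|W/\sqrt n$. The vector $Z=|y|\,x/\sqrt n$ is rotation invariant and has characteristic function $\phi(|\xi|)$. Its density is
\[
f(v)=c_n\int_0^\infty p(\sqrt n\,v/r)\,\bar q(r)\,\frac{dr}r,\qquad\bar q(r)=\int q(ru)\,d\sigma(u).
\]
Both $\bar q$ and the radial profile of $p$ are nonincreasing, so each is a positive mixture of indicators of intervals starting at $0$. It follows that $f$ is a positive mixture of the functions $\log_+(a/|v|)$, $a>0$. In particular, $f$ is a convex function of $\log|v|$.

Let $g\sim\N(0,I_n)$ be independent of $Z$. Then the following function of $\tau\in\R$ is convex:
\[
\Psi(\tau)=(2\pi)^\nu\,\E f(e^{\tau/2}g)=e^{-\nu\tau}\,\E\exp(-e^{-\tau}|Z|^2/2)=e^{-\nu\tau}\,\E\,\phi(e^{-\tau/2}|g|).
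\]
Replacing $\phi(t)$ by $e^{-t^2/2}$ in the last expression gives $\Psi_0(\tau)=(1+e^\tau)^{-\nu}$. On the interval where $1/8\le\nu e^\tau\le1/2$, we have
\[
|\Psi-\Psi_0|\le We^{-(n+1)\tau/2}\le W(4n)^{(n+1)/2},\qquad
\Psi_0''=\frac{\nu e^\tau(\nu e^\tau-1)}{(1+e^\tau)^{\nu+2}}\le-c.
\]
This interval has length $\log4$. The second difference at its endpoints and midpoint is nonnegative for $\Psi$ and at most $-c$ for $\Psi_0$. Hence $W\ge c(4n)^{-(n+1)/2}$, which gives the lower bound.

\medskip\noindent\emph{Upper bound.} Let $x_0$ be uniform on the unit ball. Let $y_*$ have density proportional to $|y|^2e^{-|y|^2/2}$, so that $|y_*|$ is distributed as the norm of a standard Gaussian vector in $\R^{n+2}$. The vector $x_0$ is distributed as the first $n$ coordinates of a uniform point of $S^{n+1}$. Hence $|y_*|x_0\sim\N(0,I_n)$, and $\langle x_0,y_*\rangle$ has the law $\gamma=\N(0,1)$.

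On the ball $|y|\le\sqrt2$, replace $|y|^2e^{-|y|^2/2}$ by its maximum $2/e$. The new function is rotation invariant and log-concave. Let $y_0$ have density proportional to it. The law of $S=\langle x_0,y_0\rangle$ is proportional to $\gamma+\mu$, where
\[
0\le\mu\le\frac1{\Gamma(\nu+1)}\cdot\operatorname{Law}(\langle x_0,y'\rangle)
\]
and $y'$ is uniform on the ball of radius $\sqrt2$. The last law is supported on $[-\sqrt2,\sqrt2]$ and has density at most $C\sqrt n\,\E|y'|^{-1}\le C\sqrt n$. So the $\chi^2$-divergence of the law of $S$ from $\gamma$ is at most $Cn/\Gamma(\nu+1)^2$. Talagrand's inequality \cite{Tal} bounds $W_2^2$ by twice the relative entropy, and hence by twice this divergence. Thus $W_2(S,\gamma)\le C\sqrt n/\Gamma(\nu+1)$.

The standard deviation of $S$ differs from $1$ by at most $W_2(S,\gamma)$, so standardizing $S$ at most doubles its distance to $\gamma$. Dilating $x_0$ and $y_0$ to be isotropic therefore gives $\delta_n\le Cn/\Gamma(\nu+1)\le(C/n)^{n/2}$.
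\end{proof}

\appendix
\section{Deferred Proofs from Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:harm}]
On a great circle, $Y$ is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality, its spherical gradient and Hessian have norms at most $k\norm Y_\infty$ and $k^2\norm Y_\infty$. At a unit vector, the Euclidean Hessian of $\widetilde Y$ has the spherical Hessian as its tangential block, minus the spherical gradient as its mixed block, and zero as its radial entry. The derivative bounds follow by homogeneity.

Now choose $Y$ uniformly from the unit sphere of the space of real harmonics of degree $k$, and let $d$ be the dimension of this space. By rotation invariance, evaluation at a point is a linear functional of norm $\sqrt d$. Hence $\mathbb P(|Y(u)|>a)\le2e^{-a^2/2}$ for every $u$. Take a geodesic $1/(2k)$-net of $S^{n-1}$ with at most $(Ck)^n$ points. By the gradient bound, $\norm Y_\infty$ is at most twice the maximum of $|Y|$ on the net. A union bound with $a=C\sqrt{n\log k}$ completes the proof.
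\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Constants here depend on $n,a,b$. The gauge $N=1/\rho$ is Lipschitz and lies between $1/b$ and $1/a$. By convexity, it satisfies $N''+N\ge0$ on every great circle, in the sense of distributions. So $f=N^{-n}$ is $C$-Lipschitz and satisfies $f''\le C$ on every great circle. Thus $\Delta f\le C$ for the spherical Laplacian. Since $\Delta f$ has integral zero, it is a measure of total variation at most $C$.

Let $\lambda_k=k(k+n-2)$. Smoothing by the heat semigroup and passing to the limit justifies the estimate
\[
\sum_k\lambda_k(1-e^{-\tau\lambda_k})\norm{f_k}_2^2=\langle-\Delta f,\ f-e^{\tau\Delta}f\rangle\le C\norm{f-e^{\tau\Delta}f}_\infty\le C\sqrt\tau.
\]
Taking $\tau=J^{-2}$ gives $\sum_{k\ge J}k^2\norm{f_k}_2^2\le C/J$ for all $J\ge1$. Summing over dyadic ranges of $k$ proves the claim for $\alpha<3/2$.
\end{proof}

\end{document}
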